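\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}

\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\ShortHeadings{}{}
\firstpageno{1}

\begin{document}

\title{A bounded number of Hessians suffices for near-optimal convex optimization under a Frobenius-Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
Optimal second-order methods minimize a convex function with a Lipschitz Hessian to accuracy $\epsilon$ in $\cO(\epsilon^{-2/7})$ steps, and they evaluate a Hessian at every step. Zhang, Chen, Liu and Zhang showed that reusing each Hessian for $m$ steps multiplies the number of steps by $m^{1/7}$ when the Lipschitz condition is stated in operator norm. We show that this loss disappears when the condition holds in Frobenius norm, as it does for logistic regression with the usual constant. For every $\zeta>0$, a number of Hessians depending only on $\zeta$, together with $\cO(\epsilon^{-2/7-\zeta})$ gradients, is enough in any dimension. The best previous exponent with so few Hessians was $1/3$. We also determine, up to subpolynomial factors, the deterministic trade-off between gradient and Hessian queries for every Schatten norm of order $q\geq 2$. It shows that $q=2$ is the exact threshold.
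\end{abstract}

\section{Introduction}
\citet{doikov2023} proposed second-order methods with lazy Hessians, in which a gradient is evaluated at every step and a Hessian only once in $m$ steps. Their motivation is that one Hessian typically costs as much as many gradients. We consider how many Hessians are needed for the convex problem
\begin{equation}\label{eq:problem}
    f^{*}=\min_{x\in\RR^{d}}f(x),
\end{equation}
when the dimension $d$ is arbitrary and no bound on the size of the Hessian is available.

\subsection{Assumptions}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|M\|_{q}$ for the $\ell^q$ norm of the singular values of $M$. Throughout, $q\in[2,\infty]$ and $C,c>0$ are absolute constants which may change from line to line.

\begin{assumption}\label{assum:convex}
$f:\RR^{d}\to\RR$ is convex and has a minimizer $x^{*}$ with $\|x^{*}\|\leq R$.
\end{assumption}

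\begin{assumption}\label{assum:lip}
$f$ is twice differentiable, and for some $\rho>0$,
\[
\|\nabla^{2}f(x)-\nabla^{2}f(y)\|_{q}\leq\rho\|x-y\|\qquad\text{for all }x,y\in\RR^d.
\]
\end{assumption}
The class of convex functions satisfying Assumption \ref{assum:lip} is denoted by $\cF_{q}(\rho)$. For $q=\infty$ this is the usual Hessian Lipschitz condition, which is implied by all the others. For $q=2$ the norm is the Frobenius norm, and the condition is the strongly Hessian Lipschitz property of \citet{chen2023}.

The case $q=2$ covers generalized linear models. Let $f(x)=\sum_{i}\phi_{i}(\langle c_{i},x\rangle)$ with each $\phi_{i}''$ being $M$-Lipschitz, and let $X$ have rows $c_{i}$. Then $\nabla^{2}f(x)-\nabla^{2}f(y)=X^{T}\operatorname{diag}(\delta)X$ with $|\delta_{i}|\leq M|\langle c_{i},x-y\rangle|$. By Schur's bound for the entrywise product $\circ$,
\[
\|X^{T}\operatorname{diag}(\delta)X\|_{2}^{2}=\delta^{T}(XX^{T}\circ XX^{T})\delta\leq\|X\|^{2}\|\delta\|^{2}\max_{i}\|c_{i}\|^{2}.
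\]
Hence Assumption \ref{assum:lip} holds with $q=2$ and $\rho=M\|X\|^{2}\max_{i}\|c_{i}\|$, which is also the standard estimate for $q=\infty$.

\subsection{Query complexity}
\begin{definition}
A gradient query at $x$ returns $f(x)$ and $\nabla f(x)$. A Hessian query also returns $\nabla^{2}f(x)$. A method is given $q,\rho,R,\epsilon$, makes queries adaptively, and has accuracy $\epsilon$ if its output $x$ satisfies $f(x)-f^{*}\leq\epsilon$.
\end{definition}
All methods in this note are deterministic. Only queries are counted, and we make no claim about arithmetic cost. We put
\[
Q=\frac{\rho R^{3}}{\epsilon},\qquad\beta=\frac{1}{3+1/q},\qquad\omega(Q)=\exp\left(C\sqrt{\log Q\,\log\log Q}\right)=Q^{o(1)},
\]
and assume $Q\geq16$, decreasing $\epsilon$ if necessary. Note that $\beta=2/7$ for $q=2$.

\section{Lazy Hessians and the loss in the convergence rate}
With a Hessian at every step, the complexity of \eqref{eq:problem} for $q=\infty$ is of order $Q^{2/7}$ \citep{monteiro2013,arjevani2019,carmon2022,kovalev2022}. Quasi-Newton methods avoid Hessians, but the error bound of \citet{jiang2023} after $k$ steps is $\cO(\min\{k^{-2},\sqrt{d\log k}\,k^{-5/2}\})$ rather than $\cO(k^{-7/2})$; see \citet{mokhtari2026} for recent improvements. With one Hessian in $m$ steps, \citet{chen2026} needed $\tilde{\cO}(m+m^{13/21}Q^{2/7})$ steps. \citet{zhang2026} reduced this to
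\begin{equation}\label{eq:lazy}
    \tilde{\cO}\left(m+m^{1/7}Q^{2/7}\right),
\end{equation}
and proved a lower bound for $q=\infty$ which matches up to logarithms. In particular, with $Q^{o(1)}$ Hessians the number of gradients is $Q^{1/3+o(1)}$.

To our knowledge, \eqref{eq:lazy} is also the best known bound for $q=2$, where the lower bound does not apply. This leaves open whether frequent Hessians are needed for the optimal rate on that class. We show that they are not: for $q=2$,
\[
\cO(\log^{2}Q)\text{ Hessians and }Q^{2/7+o(1)}\text{ gradients}
\]
suffice, as do $\cO(\zeta^{-4})$ Hessians and $\cO_\zeta(Q^{2/7+\zeta})$ gradients. This is Theorem \ref{thm:main} in Section \ref{sec:main}. In Section \ref{sec:tradeoff} we show that for general $q$ the correct replacement for $m^{1/7}$ in \eqref{eq:lazy} is $m^{(1-2/q)/7}$.

The reason is a bound on how curvature can be created. In suitable units, while the objective decreases by $n$, its Hessian can grow substantially in fewer than $n$ orthogonal directions. Applying this at every scale shows that only $k^{1+o(1)}$ new directions of high curvature are met in $k$ steps. A cutting-plane method can absorb these at an additive cost. The rest of this section proves the bound on curvature.

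\subsection{Gaussian perturbations and curvature along a segment}
The Frobenius condition saves a factor $\sqrt{n}$ when a third derivative acts on $n$-dimensional Gaussian vectors. This effect is used for sampling algorithms by \citet{chen2023} and \citet{paulin2024}. We need it in the following form.

\begin{lemma}\label{lem:gauss}
Let $F\in\cF_{q}(\rho)$, let $P$ be an orthogonal projection of rank $n$, and let $\xi\sim\mathcal{N}(0,P)$. For all $x\in\RR^d$ and $t\geq0$,
\[
\left|\EE F(x+t\xi)-F(x)-\frac{t^{2}}{2}\tr\left(P\nabla^{2}F(x)\right)\right|\leq\frac{\rho\,n^{3/2-1/q}\,t^{3}}{3}.
\]
\end{lemma}
\begin{proof}
Gaussian integration by parts gives $\frac{d}{dt}\EE F(x+t\xi)=t\,\EE\tr(P\nabla^{2}F(x+t\xi))$. We have $|\tr(PM)|\leq n^{1-1/q}\|M\|_{q}$ and $\EE\|\xi\|\leq\sqrt{n}$. So this derivative is within $\rho n^{3/2-1/q}t^{2}$ of $t\tr(P\nabla^{2}F(x))$, and we integrate in $t$.
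\end{proof}

Combined with convexity, this compares Hessians at points which may be far apart.

\begin{lemma}\label{lem:segment}
In the setting of Lemma \ref{lem:gauss}, suppose that $\rho n^{1/2-1/q}\leq1$. Let $z=\alpha a+(1-\alpha)y$ with $0<\alpha\leq1$, and $\delta=\alpha F(a)+(1-\alpha)F(y)-F(z)$. Then
\[
\tr\left(P\nabla^{2}F(z)\right)\leq\frac{1}{\alpha}\tr\left(P\nabla^{2}F(a)\right)+2\delta+\frac{2n}{\alpha^{2}}.
\]
\end{lemma}
\begin{proof}
By convexity, $F(z+\xi)\leq\alpha F(a+\xi/\alpha)+(1-\alpha)F(y)$. We take expectations and apply Lemma \ref{lem:gauss} on both sides, obtaining
\[
\frac12\tr\left(P\nabla^{2}F(z)\right)-\frac{n}{3}\leq\delta+\frac{1}{2\alpha}\tr\left(P\nabla^{2}F(a)\right)+\frac{n}{3\alpha^{2}}.
\]
The claim follows since $\alpha\leq1$.
\end{proof}

\subsection{Averaging towards an anchor}
Lemma \ref{lem:segment} controls the Hessian at $z$ only if $F$ is still small at a point beyond $z$. To remove this requirement we replace $F$ by a geometrically weighted sum of copies of itself, a device used by \citet{zhang2026} for $q=\infty$.

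\begin{definition}\label{def:average}
Fix $\theta\in(0,1/2]$ and an integer $J\geq1$. For $0\leq i\leq J$ let $\alpha_{i}=\theta2^{-i}$ and $w_{i}=8^{-i}/\sum_{l=0}^{J}8^{-l}$. The average of $F$ towards the anchor $a\in\RR^d$ is
\[
\cA_{a}F(y)=\sum_{i=0}^{J}w_{i}F(z_{i}(a,y)),\qquad z_{i}(a,y)=\alpha_{i}a+(1-\alpha_{i})y.
\]
\end{definition}
The operator $\cA_{a}$ preserves $\cF_{q}(\rho)$, and $\cA_{a}F(a)=F(a)$.

\begin{lemma}\label{lem:average}
Let $F\in\cF_{q}(\rho)$ and $\rho n^{1/2-1/q}\leq1$, and write $z_{i}=z_{i}(a,y)$. Suppose that
\[
\cA_{a}F(y)\leq F(a)+n,\qquad\min_{i}F(z_{i})\geq F(a)-n,\qquad\|\nabla^{2}F(z_{J})\|\leq8^{J}.
\]
Then every orthogonal projection $P$ of rank $n$ satisfies
\[
\tr\left(P\nabla^{2}\cA_{a}F(y)\right)\leq\frac{3}{\theta}\tr\left(P\nabla^{2}F(a)\right)+\frac{25n}{\theta^{2}}.
\]
\end{lemma}
\begin{proof}
Put $h_{i}=F(z_{i})-F(a)+n$, so that $h_{i}\geq0$ and $\sum_{i}w_{i}h_{i}\leq2n$. For $i<J$,
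\[
z_{i}=\bar\alpha_{i}a+(1-\bar\alpha_{i})z_{i+1},\qquad\bar\alpha_{i}=\frac{\alpha_{i+1}}{1-\alpha_{i+1}}\geq\theta2^{-i-1}.
\]
The corresponding gap in Lemma \ref{lem:segment} is $\delta_{i}=\bar\alpha_{i}n+(1-\bar\alpha_{i})h_{i+1}-h_{i}\leq n+h_{i+1}$. Since $w_{i}=8w_{i+1}\leq8^{-i}$,
\[
\sum_{i<J}w_{i}\delta_{i}\leq17n,\qquad\sum_{i<J}\frac{w_{i}}{\bar\alpha_{i}}\leq\frac{3}{\theta},\qquad\sum_{i<J}\frac{w_{i}}{\bar\alpha_{i}^{2}}\leq\frac{8}{\theta^{2}}.
\]
Now $\nabla^{2}\cA_{a}F(y)\preceq\sum_{i}w_{i}\nabla^{2}F(z_{i})$. We apply Lemma \ref{lem:segment} to the terms with $i<J$, while the term $i=J$ adds at most $n$ to the trace. The additive error is at most $35n+16n/\theta^{2}\leq25n/\theta^{2}$.
\end{proof}

\section{Non-asymptotic guarantees with few Hessians}
Our method has the structure of accelerated gradient descent with a segment search, in which each step makes progress either in function value or in locating the minimizer; compare the linear coupling of \citet{allenzhu2017}. We locate the minimizer by the centre of gravity method with respect to a Gaussian measure. Related mistake bounds for linear classifiers appear in \citet{gilad2004}. We use two classical inequalities.

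\begin{theorem}\label{thm:classical}
\textnormal{(i)} \citep[Lemma 5.12]{lovasz2007} Under a log-concave probability density on $\RR^d$, every closed halfspace containing the mean has probability at least $1/e$.

\textnormal{(ii)} \citep{sidak1967} If $(Z_{1},\dots,Z_{T})$ is a centred Gaussian vector and $s>0$, then $\mathbb{P}(\max_{t}|Z_{t}|\leq s)\geq\prod_{t}\mathbb{P}(|Z_{t}|\leq s)$.
\end{theorem}

They show that cuts which are large only within a subspace cost little more than the dimension of that subspace.

\begin{lemma}\label{lem:cuts}
Let $\Delta,\tau>0$, $\Pi\geq2\tau$, $r\geq1$ and $\nu=\mathcal{N}(0,\sigma^{2}I_{d})$ with $\sigma=\Delta/(4\tau)$. Starting from $\cK_{0}=\RR^{d}$, let $v_{t}$ be the mean of $\nu$ conditioned on $\cK_{t-1}$, and let $\cK_{t}=\cK_{t-1}\cap\{x:\langle p_{t},x-v_{t}\rangle\leq0\}$. Suppose there are a point $u$ with $\|u\|\leq W$ and a subspace $E$ with $\dim E\leq r$ such that
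\[
\langle p_{t},u-v_{t}\rangle\leq-\Delta,\qquad\|p_{t}\|\leq\Pi,\qquad\operatorname{dist}(p_{t},E)\leq\tau\qquad(1\leq t\leq T).
\]
Then $T\leq20W^{2}\tau^{2}/\Delta^{2}+3r\log(\Pi\sqrt{r}/\tau)$.
\end{lemma}
\begin{proof}
Theorem \ref{thm:classical}(i) gives $\nu(\cK_{T})\leq(1-1/e)^{T}$. Write $x=x^{E}+x^{\perp}$ for the decomposition along $E$ and $E^{\perp}$. Then $\cK_{T}\supseteq u+S$, where
\[
S=\left\{x:\ \|x^{E}\|\leq\frac{\Delta}{2\Pi},\quad\max_{t\leq T}|\langle p_{t}^{\perp},x^{\perp}\rangle|\leq\frac{\Delta}{2}\right\}.
\]
Since $S=-S$, we have
\[
\nu(u+S)=e^{-\|u\|^{2}/(2\sigma^{2})}\int_{S}\cosh\left(\langle u,x\rangle/\sigma^{2}\right)d\nu(x)\geq e^{-8W^{2}\tau^{2}/\Delta^{2}}\nu(S).
\]
The two conditions defining $S$ are independent under $\nu$. A standard normal variable satisfies $\mathbb{P}(|Z|\leq s)\geq s/2$ for $s\leq1$. Using this in each coordinate of $E$, the first condition has probability at least $(\tau/(\Pi\sqrt{r}))^{r}$. By Theorem \ref{thm:classical}(ii), the second has probability at least $\mathbb{P}(|Z|\leq2)^{T}\geq0.95^{T}$. We compare the two bounds on $\nu(\cK_{T})$ and use $\log(0.95/(1-1/e))\geq0.4$.
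\end{proof}

\subsection{Descent with one Hessian}\label{sec:descent}
Fix integers $b\geq2$ and $D\geq1$, and a number $0<\theta\leq1/(8(D+2))$. We set
\begin{equation}\label{eq:parameters}
k=b^{D},\qquad\eta=(D+2)\theta\leq\frac18,\qquad N=kb\left(C\theta^{-4}\log k\right)^{D+4}.
\end{equation}

\begin{proposition}\label{prop:descent}
Let $g\in\cF_{q}(\rho)$ have a minimizer $u$. Suppose we are given $x\in\RR^d$ and $\Gamma,\lambda>0$ such that
\begin{equation}\label{eq:conditions}
g(x)-g(u)\leq\Gamma,\qquad\lambda^{3}\geq\rho^{2}\Gamma k^{-2/q},\qquad(u-x)^{T}\left(\nabla^{2}g(x)+\lambda I\right)(u-x)\leq144k^{2}\Gamma.
\end{equation}
Then one Hessian query and $N$ gradient queries suffice to find $x'$ with $g(x')\leq g(x)$ and $g(x')-g(u)\leq\eta\Gamma$.
\end{proposition}

\begin{proof}
We use the Hessian query to form $B=\nabla^{2}g(x)+\lambda I$, and work with
\[
F_{0}(y)=\frac{k}{\Gamma}\,g\left(x+\sqrt{\Gamma/k}\,B^{-1/2}y\right).
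\]
We keep the name $u$ for the minimizer in the new coordinates. By \eqref{eq:conditions} and $B\succeq\lambda I$,
\begin{equation}\label{eq:normalized}
F_{0}\in\cF_{q}(k^{1/q-1/2}),\quad\nabla^{2}F_{0}(0)\preceq I,\quad F_{0}(0)-F_{0}(u)\leq k,\quad\|u\|\leq W:=12k^{3/2}.
\end{equation}
In particular the condition on $\rho$ in Lemma \ref{lem:average} holds for all $n\leq k$, and $\nabla^2F_0$ is $1$-Lipschitz in operator norm. The method returns the best point queried. It is therefore enough to show that some query has value at most $F_{0}(u)+\eta k$.

\medskip\noindent\emph{The method.} Let
\[
n_{j}=b^{D-j},\qquad\bar W=W+2k,\qquad J=\lceil\log_{8}(1+\bar W)\rceil,\qquad\Lambda=28/\theta^{2},\qquad\tau=\Lambda^{D+1}.
\]
We maintain anchors $a_{0},\dots,a_{D}$, all initially zero. They define the functions
\[
F_{j+1}=\cA_{a_{j}}F_{j}\quad(0\leq j\leq D),\qquad G=F_{D+1}.
\]
Evaluating $G$ and $\nabla G$ at a point means evaluating $F_{D}$ at $J+1$ points, and so on recursively. This takes $(J+1)^{D+1}$ gradient queries.

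After each evaluation of $G$, we check whether it involved a value $F_{j}(z)$, with $1\leq j\leq D$, such that
\begin{equation}\label{eq:reset}
F_{j}(z)<F_{j}(a_{j})-n_{j}.
\end{equation}
If so, we choose such a pair $(j,z)$ with $j$ minimal and set $a_{j}=\dots=a_{D}=z$. We call this a reset of level $j$. It leaves $F_{0},\dots,F_{j}$ unchanged. The anchor $a_0$ never moves, and \eqref{eq:reset} cannot hold for $j=0$, by \eqref{eq:normalized}.

We also maintain a subspace $E$, initially $\{0\}$, and a polyhedron $\cK$, initially $\RR^{d}$. Resets do not affect them. Let $\nu$ be the measure of Lemma \ref{lem:cuts} with $\Delta=\theta k$. The method repeats the following round, and abandons the current round whenever a reset occurs.
\begin{enumerate}
\item[(a)] Let $v$ be the mean of $\nu$ conditioned on $\cK$. If $\|v\|>W+k$, put $p=v/\|v\|$ and go to (d).
\item[(b)] Find a point $y$ of the segment $[a_{D},v]$ such that
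\begin{equation}\label{eq:search}
G(y)\leq G(a_{D})+1,\qquad\langle\nabla G(y),v-y\rangle\geq0,
\end{equation}
and evaluate $p=\nabla G(y)$.
\item[(c)] Let $p^{\perp}$ be the component of $p$ orthogonal to $E$. If $\|p^{\perp}\|>\tau$, put $e=p^{\perp}/\|p^{\perp}\|$, evaluate $G(y-e)$, and then replace $E$ by $E+\RR e$.
\item[(d)] Replace $\cK$ by $\cK\cap\{z:\langle p,z-v\rangle\leq0\}$.
\end{enumerate}

\noindent\emph{First step: the number of resets.} At all times and for all $1\leq j\leq D$,
\begin{equation}\label{eq:invariant}
F_{j}(a_{j})\leq F_{j-1}(a_{j-1}),\qquad\min_{i}F_{j-1}(z_{i}(a_{j-1},a_{j}))\geq F_{j-1}(a_{j-1})-n_{j-1}.
\end{equation}
Both statements are immediate when $a_{j}=a_{j-1}$. This is the case initially and after any reset of level less than $j$. A reset of level $j$ preserves the first statement by \eqref{eq:reset}, and the second by minimality of $j$. A reset of level greater than $j$ changes neither.

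Call a maximal period without resets of level at most $j$ a $j$-epoch. During a $(j-1)$-epoch the function $F_{j}$ is fixed. The value $F_{j}(a_{j})$ starts at $F_{j-1}(a_{j-1})$, and by \eqref{eq:invariant} it falls by at most $n_{j-1}=bn_{j}$ in total. Each reset of level $j$ lowers it by more than $n_{j}$, so a $(j-1)$-epoch splits into at most $b$ epochs of level $j$. There is one $0$-epoch. Hence there are at most $b^{j}$ epochs of level $j$, and at most $k-1$ resets altogether.

\medskip\noindent\emph{Second step: the cost of a round.} Every point involved in an evaluation is a convex combination of the anchors and the argument of $G$. By induction, after $i$ resets the anchors have norm at most $W+k+i$ and the arguments of $G$ have norm at most $W+k+i+1$. So all these points lie in the ball of radius $\bar W$ about the origin.

A unit step from $0$ against the gradient, together with \eqref{eq:normalized}, shows that $\|\nabla F_{0}(0)\|\leq k+1$. On the ball we therefore have
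\begin{equation}\label{eq:crude}
\|\nabla^{2}F_{j}\|\leq1+\bar W\leq8^{J},\qquad\|\nabla F_{j}\|\leq k+1+\bar W+\bar W^{2}/2\leq\bar W^{2},
\end{equation}
first for $j=0$, and then for all $j\leq D+1$ by Definition \ref{def:average}.

To carry out (b), let $\varphi(t)=G(a_{D}+t(v-a_{D}))$. If $\varphi(1)\leq\varphi(0)$ we take $y=v$. Otherwise we bisect $[0,1]$, keeping $t_{-}<t_{+}$ with $\varphi(t_{-})\leq\varphi(0)<\varphi(t_{+})$. Convexity gives $\varphi'(t_{+})>0$. After $\lceil\log_{2}(2\bar W^{3})\rceil$ bisections, \eqref{eq:crude} gives $\varphi(t_{+})\leq\varphi(0)+1$, so the point corresponding to $t_{+}$ satisfies \eqref{eq:search}. A round thus uses at most $(C\log k)^{D+2}$ gradient queries.

\medskip\noindent\emph{Third step: the dimension of $E$.} Put $M_{j}=\nabla^{2}F_{j}(a_{j})$. By \eqref{eq:invariant}, \eqref{eq:crude} and Lemma \ref{lem:average}, for $1\leq j\leq D$ and every orthogonal projection $P$ of rank $n_{j-1}$,
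\begin{equation}\label{eq:levels}
\tr(PM_{j-1})\leq\Lambda^{j-1}n_{j-1}\quad\Longrightarrow\quad\tr(PM_{j})\leq\Lambda^{j}n_{j-1}.
\end{equation}
Suppose that $e$ is added to $E$ in (c). The evaluation at $y-e$ caused no reset and $n_{D}=1$, so $G(y-e)\geq F_{D}(a_{D})-1=G(a_{D})-1$. On the other hand, Taylor's theorem and \eqref{eq:search} give
\[
G(y-e)\leq G(a_{D})+1-\|p^{\perp}\|+\frac12e^{T}\nabla^{2}G(y)e+\frac16.
\]
Hence $e^{T}\nabla^{2}G(y)e>2\tau-5\geq\Lambda^{D+1}$. The evaluation at $y$ caused no reset either. So Lemma \ref{lem:average} applies to $G=\cA_{a_D}F_D$ at $y$ with $n=1$, and it yields $e^{T}M_{D}e>\Lambda^{D}$. Since $e^{T}M_{0}e\leq1$, there is a $j\in\{1,\dots,D\}$ with
\[
e^{T}M_{j-1}e\leq\Lambda^{j-1},\qquad e^{T}M_{j}e>\Lambda^{j}.
\]
We charge $e$ to the current $j$-epoch.

The vectors added to $E$ are orthonormal, and $M_{j-1}$ and $M_{j}$ are constant during a $j$-epoch. If $n_{j-1}$ vectors were charged to one $j$-epoch, the projection onto their span would contradict \eqref{eq:levels}. By the first step, at all times
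\begin{equation}\label{eq:dimE}
\dim E\leq\sum_{j=1}^{D}b^{j}n_{j-1}=Dbk.
\end{equation}

\noindent\emph{Fourth step: the number of rounds.} Each $F_{j}$ is bounded below by $F_{0}(u)$, and $F_{j}(a_{j})\leq F_{0}(u)+k$ by \eqref{eq:invariant}. Convexity then gives $F_{j+1}(u)\leq F_{j}(u)+\theta k$. So at all times
\[
G(u)\leq F_{0}(u)+(D+1)\theta k.
\]
Suppose that $T$ rounds have been completed and that every query so far has value greater than $F_{0}(u)+(D+2)\theta k$. The number $G(y)$ in (b) is an average of such values. By \eqref{eq:search} and convexity,
\[
\langle p,u-v\rangle\leq\langle\nabla G(y),u-y\rangle\leq G(u)-G(y)\leq-\theta k.
\]
The vectors $p$ chosen in (a) also satisfy $\langle p,u-v\rangle\leq-\theta k$. In every completed round, $p$ is within distance $\tau$ of $E$ at the end of that round, and $E$ only grows. We apply Lemma \ref{lem:cuts} to the final subspace $E$, with $r=Dbk$ and $\Pi=2\tau\bar W^{2}$. It gives
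\[
T\leq T_{0}:=Ck\tau^{2}\theta^{-2}+CDbk\log k.
\]
Therefore a query of value at most $F_{0}(u)+\eta k$ has been made once more than $T_{0}$ rounds are completed, and we stop then. Fewer than $k$ rounds are abandoned, so the number of gradient queries is at most $(T_{0}+k)(C\log k)^{D+2}\leq N$.
\end{proof}

\subsection{Where to evaluate the Hessian}
The last condition in \eqref{eq:conditions} may fail at an arbitrary point, because the curvature in the direction of the minimizer may be large. The next lemma shows that this happens only when a short step decreases the function substantially.

\begin{lemma}\label{lem:direction}
Let $g\in\cF_{q}(\rho)$ have a minimizer $u$, and let $s>0$. If $g(x)-g(z)\leq\gamma$ whenever $\|z-x\|\leq s$, then
\[
(u-x)^{T}\nabla^{2}g(x)(u-x)\leq2\gamma+\left(\frac{2\gamma}{s^{2}}+\rho s\right)\|u-x\|^{2}.
\]
\end{lemma}
\begin{proof}
We may assume $\ell=\|u-x\|>0$. Let $\varphi(t)=g(x+t(u-x)/\ell)$ and $t_{0}=\min\{s,\ell\}$. As $\varphi'(t_{0})\leq0$,
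\[
\gamma\geq\varphi(0)-\varphi(t_{0})=-t_{0}\varphi'(t_{0})+\int_{0}^{t_{0}}t\varphi''(t)\,dt\geq\frac{\varphi''(0)t_{0}^{2}}{2}-\frac{\rho t_{0}^{3}}{3}.
\]
Thus $\varphi''(0)\leq2\gamma/\ell^{2}+2\gamma/s^{2}+\rho s$, and we multiply by $\ell^{2}$.
\end{proof}

A point at which no short step helps can be found by solving a better conditioned problem. This allows us to replace the last condition in \eqref{eq:conditions} by a bound on Euclidean distance.

\begin{proposition}\label{prop:stage}
Let $g\in\cF_{q}(\rho)$ have a minimizer $u$. Suppose we are given $x\in\RR^d$ and $\Gamma>0$ such that
\[
g(x)-g(u)\leq\Gamma,\qquad\|x-u\|^{2}\leq6R^{2},\qquad k\geq(\rho R^{3}/\Gamma)^{\beta}.
\]
Then $1+\lceil\log k/\log(1/\eta)\rceil$ applications of Proposition \ref{prop:descent} give $x'$ with $g(x')-g(u)\leq\eta\Gamma$.
\end{proposition}
\begin{proof}
Put
\[
\gamma=\frac{\Gamma}{k},\qquad s=\left(\frac{\gamma}{\rho}\right)^{1/3},\qquad\mu=\frac{\gamma}{ks^{2}}=\frac{(\rho^{2}\Gamma)^{1/3}}{k^{4/3}},\qquad h=g+\frac{\mu}{2}\|\cdot-x\|^{2}.
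\]
Then $h\in\cF_{q}(\rho)$, and its minimizer $\bar u$ satisfies $h(x)-h(\bar u)\leq\Gamma$.

Suppose that $h(z)-h(\bar u)\leq\Gamma'\leq\Gamma$, and let $\lambda'=(\rho^{2}\Gamma')^{1/3}\leq\mu k^{4/3}$. Strong convexity gives $\|\bar u-z\|^{2}\leq2\Gamma'/\mu$. Lemma \ref{lem:direction}, with decrease $\Gamma'$ and radius $(\Gamma'/\rho)^{1/3}$, then gives
\[
(\bar u-z)^{T}\left(\nabla^{2}h(z)+\lambda'I\right)(\bar u-z)\leq2\Gamma'+4\lambda'\|\bar u-z\|^{2}\leq10k^{2}\Gamma'.
\]
So Proposition \ref{prop:descent} applies to $h$ successively with $\Gamma'=\Gamma,\eta\Gamma,\eta^{2}\Gamma,\dots$. After $\lceil\log k/\log(1/\eta)\rceil$ applications we have a point $\bar x$ with $h(\bar x)\leq h(\bar u)+\gamma$ and $h(\bar x)\leq h(x)$. The latter implies $g(\bar x)\leq g(x)$ and $\|\bar x-x\|^{2}\leq2\Gamma/\mu$. For $\|z-\bar x\|\leq s$ it follows that
\begin{equation}\label{eq:local}
g(\bar x)-g(z)\leq\gamma+\mu s\|\bar x-x\|+\frac{\mu s^{2}}{2}\leq\left(1+\sqrt2+\frac{1}{2k}\right)\gamma\leq3\gamma.
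\end{equation}

Now let $\lambda=(\rho^{2}\Gamma k^{-2/q})^{1/3}$. We have $(\rho^{2}\gamma)^{1/3}\leq\lambda\leq\mu k^{4/3}$, and the assumption on $k$ is equivalent to $\lambda R^{2}\leq k^{2}\Gamma$. Hence
\[
\lambda\|u-\bar x\|^{2}\leq2\lambda\left(6R^{2}+2\Gamma/\mu\right)\leq16k^{2}\Gamma.
\]
By \eqref{eq:local} and Lemma \ref{lem:direction},
\[
(u-\bar x)^{T}\left(\nabla^{2}g(\bar x)+\lambda I\right)(u-\bar x)\leq6\gamma+8\lambda\|u-\bar x\|^{2}\leq144k^{2}\Gamma.
\]
We conclude by applying Proposition \ref{prop:descent} to $g$ at $\bar x$.
\end{proof}

\subsection{The main theorem}\label{sec:main}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{assum:convex} and \ref{assum:lip} hold. In every dimension, accuracy $\epsilon$ can be reached with either of the following budgets.
\begin{enumerate}
\item[\textnormal{(i)}] $C\log^{2}Q$ Hessian queries and $Q^{\beta}\omega(Q)$ gradient queries.
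\item[\textnormal{(ii)}] For any $\zeta\in(0,1)$, $C\zeta^{-4}$ Hessian queries and $C_{\zeta}Q^{\beta+\zeta}$ gradient queries, where $C_{\zeta}$ depends only on $\zeta$.
\end{enumerate}
In particular, for a Frobenius-Lipschitz Hessian these bounds hold with $\beta=2/7$.
\end{theorem}
\begin{proof}
Given $D$, let $b=\lceil Q^{\beta/D}\rceil\geq2$, so that $Q^{\beta}\leq k\leq2^{D}Q^{\beta}$. We maintain a point $x$ and a number $\delta$ with
\begin{equation}\label{eq:outer}
f(x)-f^{*}\leq\delta,\qquad\|x\|^{2}\leq2R^{2}.
\end{equation}
To start, we query the Hessian at $0$ and minimize the quadratic Taylor model over the ball of radius $R$. The model is within $\rho R^{3}/6$ of $f$ on this ball, so \eqref{eq:outer} holds with $\delta=\rho R^{3}/3$.

While $\delta>\epsilon$, put $\delta'=4\eta\delta\leq\delta/2$ and $g=f+\delta'\|\cdot\|^{2}/(2R^{2})$. Comparing with $x^{*}$ shows that the minimizer $u$ of $g$ satisfies $\|u\|\leq R$ and $f^{*}\leq g(u)\leq f^{*}+\delta'/2$. Also $g(x)\leq f^{*}+2\delta$ and $\|x-u\|^{2}\leq6R^{2}$. Proposition \ref{prop:stage} with $\Gamma=2\delta$ gives $x'$ with $g(x')\leq f^{*}+\delta'$. This implies \eqref{eq:outer} for $(x',\delta')$.

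In total we use at most $H$ Hessian queries and $HN$ gradient queries, where
\[
H=1+\left\lceil\frac{\log Q}{\log(1/(4\eta))}\right\rceil\left(1+\left\lceil\frac{\log k}{\log(1/\eta)}\right\rceil\right).
\]
For (i), take $D=\lceil\sqrt{\log Q/\log\log Q}\rceil$ and $\theta=1/(8(D+2))$. Then $H\leq C\log^{2}Q$, and \eqref{eq:parameters} gives
\[
\log(HN/Q^{\beta})\leq C\left(\frac{\log Q}{D}+D\log\log Q\right)\leq C\sqrt{\log Q\,\log\log Q}.
\]
For (ii), take $D=\lceil1/\zeta\rceil$ and $\theta=Q^{-\zeta/(8(D+4))}/(8(D+2))$. Then $\log(1/(4\eta))\geq\log2+c\zeta^{2}\log Q$ and $\log k\leq D\log 2+\log Q$, so $H\leq C\zeta^{-4}$. In \eqref{eq:parameters} we have $b\leq2Q^{\zeta/3}$, $\theta^{-4(D+4)}\leq C_{\zeta}Q^{\zeta/2}$ and $(C\log k)^{D+4}\leq C_{\zeta}Q^{\zeta/6}$, which gives the bound on $HN$.
\end{proof}

As a consistency check, recall that $\cF_{\infty}(\rho)\subseteq\cF_{2}(\sqrt{d}\rho)$; see \citet{paulin2024} for the tensor form of this inclusion. For an operator-norm Lipschitz Hessian, the case $q=2$ of Theorem \ref{thm:main} therefore gives $(d^{1/7}Q^{2/7})^{1+o(1)}$ gradients and polylogarithmically many Hessians. This recovers \eqref{eq:lazy} at $m=d$, up to subpolynomial factors.

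\section{The trade-off between gradients and Hessians}\label{sec:tradeoff}
For $q>2$, additional Hessians do reduce the number of gradients. In this section we find by how much, and we show that the exponent $\beta$ in Theorem \ref{thm:main} is optimal.

\subsection{Upper bound}
We use Theorem \ref{thm:main} inside the accelerated proximal scheme of \citet{monteiro2013}. As in \citet{kovalev2022}, the step sizes are fixed in advance and the cost of the subproblems is bounded in total.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{assum:convex} and \ref{assum:lip} hold, and let $1\leq n\leq Q^{2/7}$ be an integer. Then accuracy $\epsilon$ can be reached with $Cn\log^{4}Q$ Hessian queries and $(Qn^{1/q-1/2})^{\beta}\omega(Q)$ gradient queries.
\end{theorem}
\begin{proof}
Let $\mu=\epsilon n^{2}/(4R^{2})$ and $s=Rn^{-3/2}$, so that $\rho s/\mu=4Qn^{-7/2}\geq4$. Start from $x_{0}=v_{0}=0$ and $A_{0}=0$. For $t=1,\dots,n$, define $c_{t}>0$ by $A_{t}=A_{t-1}+c_{t}=\mu c_{t}^{2}$, and put
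\[
y_{t}=\frac{A_{t-1}x_{t-1}+c_{t}v_{t-1}}{A_{t}},\qquad g_{t}=f+\frac{\mu}{2}\|\cdot-y_{t}\|^{2}.
\]
We find $x_{t}$ with $\|\nabla g_{t}(x_{t})\|\leq\mu s$, as described below, and set $v_{t}=v_{t-1}-c_{t}\nabla f(x_{t})$.

The increments of $\sqrt{\mu A_{t}}$ lie in $[1/2,1]$, so $t^{2}/4\leq\mu A_{t}\leq t^{2}$. For $\Phi_{t}=A_{t}(f(x_{t})-f^{*})+\frac12\|v_{t}-x^{*}\|^{2}$, convexity gives
\[
\Phi_{t}-\Phi_{t-1}\leq A_{t}\langle\nabla f(x_{t}),x_{t}-y_{t}\rangle+\frac{c_{t}^{2}}{2}\|\nabla f(x_{t})\|^{2}=\frac{A_{t}}{2\mu}\left(\|\nabla g_{t}(x_{t})\|^{2}-\mu^{2}\|x_{t}-y_{t}\|^{2}\right).
\]
Summing over $t$, we get $\Phi_{n}+\frac18\sum_{t}t^{2}\|x_{t}-y_{t}\|^{2}\leq R^{2}$. In particular $f(x_{n})-f^{*}\leq\epsilon$. Let $u_{t}$ minimize $g_{t}$, and put $s_{t}=s+\|u_{t}-y_{t}\|$. Since $\|u_{t}-x_{t}\|\leq s$,
\begin{equation}\label{eq:movement}
\sum_{t=1}^{n}t^{2}s_{t}^{2}\leq24R^{2}.
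\end{equation}

It remains to find $x_{t}$. Given a point within distance $S$ of $u_{t}$, Theorem \ref{thm:main}(i) applied to $g_{t}$ with accuracy $\mu S^{2}/8$ gives a point within distance $S/2$. The value of $Q$ for this call is $\max\{16,8\rho S/\mu\}$. We repeat until $S\leq\mu/(2\rho)$, and then take one Newton step on $g_t$. This step has length at most $S+\rho S^{2}/(2\mu)\leq\mu/\rho$. So it ends at a point where $\|\nabla g_{t}\|\leq\mu^{2}/(2\rho)\leq\mu s$.

As $\|u_{t}-y_{t}\|$ is unknown, we run this procedure from $y_{t}$ with the guesses $S=s,2s,4s,\dots$, stopping any call which exhausts its budget. We accept the first result with $\|\nabla g_{t}\|\leq\mu s$. The last guess is at most $2s_{t}\leq10R$. Step $t$ thus makes $\cO(\log^{2}Q)$ calls, and uses $C\log^{4}Q$ Hessian queries and $(\rho s_{t}/\mu)^{\beta}\omega(Q)$ gradient queries. By H\"older's inequality and \eqref{eq:movement},
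\[
\sum_{t=1}^{n}\left(\frac{\rho s_{t}}{\mu}\right)^{\beta}\leq C\left(\frac{\rho R}{\mu}\right)^{\beta}\left(\sum_{t=1}^{n}t^{-\frac{2\beta}{2-\beta}}\right)^{1-\beta/2}\leq CQ^{\beta}n^{1-7\beta/2}=C\left(Qn^{1/q-1/2}\right)^{\beta},
\]
as required.
\end{proof}

\subsection{Lower bound}
The hard function is the cubic chain of \citet{arjevani2019} with its links grouped into blocks. Block chains were used for lazy Hessians by \citet{zhang2026} in the case $q=\infty$. Here we keep track of the Schatten norm.

\begin{theorem}\label{thm:lower}
Let $1\leq n\leq k$ and $d\geq10k$ be integers. Consider a deterministic method which makes at most $k$ queries, of which at most $n$ are Hessian queries. There is an $f$ satisfying Assumptions \ref{assum:convex} and \ref{assum:lip} on which its output $x$ has
\[
f(x)-f^{*}\geq\frac{c\,\rho R^{3}}{k^{3+1/q}\,n^{1/2-1/q}}.
\]
\end{theorem}
\begin{proof}
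Let $r=\lceil k/n\rceil$ and $K=4nr\leq8k$. For $x\in\RR^{K}$ put $z_{i}=x_{i}-x_{i+1}$, with $x_{K+1}=0$. Split $z$ into consecutive blocks $z^{(1)},\dots,z^{(4n)}\in\RR^{r}$, and define
\[
h(x)=\frac13\sum_{j=1}^{4n}\|z^{(j)}\|^{3}-\frac{x_{1}}{\sqrt r}=\sum_{j=1}^{4n}\left(\frac13\|z^{(j)}\|^{3}-\frac{\langle\mathbf{1},z^{(j)}\rangle}{\sqrt r}\right).
\]
Each term of the last sum has minimum $-2/3$, attained at $z^{(j)}=\mathbf{1}/\sqrt r$. So $h$ has a minimizer of norm at most $R_{0}=K^{3/2}/\sqrt r$. If $x$ is supported on the first $2nr$ coordinates, then half of the blocks vanish and $h(x)-\min h\geq4n/3$.

The Hessian of $\frac13\|\cdot\|^{3}$ on $\RR^{r}$ is $2$-Lipschitz in operator norm, and hence $2r^{1/q}$-Lipschitz in $\|\cdot\|_{q}$. Since $q\geq2$ and the map $x\mapsto z$ has norm at most $2$, we get $h\in\cF_{q}(16r^{1/q})$. For any $U\in\RR^{d\times K}$ with orthonormal columns, both assumptions therefore hold for
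\[
f(x)=\frac{\rho R^{3}}{16r^{1/q}R_{0}^{3}}\,h\left(\frac{R_{0}}{R}U^{T}x\right).
\]

If $x$ is supported on the first $i$ coordinates, then $\nabla h(x)$ involves only the first $i+1$ coordinates and $\nabla^{2}h(x)$ only the first $i+r$. We choose the columns of $U$ in order while the method runs: one after each gradient query, $r$ after each Hessian query, and the rest after the output. Each is taken orthogonal to the earlier columns and to all points produced so far, which is possible as $d\geq K+k+1$. Every answer then depends only on the columns already chosen, and agrees with the final $f$.

At most $k+nr\leq2nr$ columns are chosen before the output $x$, so $U^{T}x$ is supported on the first $2nr$ coordinates. Hence
\[
f(x)-f^{*}\geq\frac{4n}{3}\cdot\frac{\rho R^{3}}{16r^{1/q}R_{0}^{3}}=\frac{\rho R^{3}}{6144\,n^{7/2}r^{3+1/q}},
\]
and the claim follows from $r\leq2k/n$.
\end{proof}

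For $q=2$, Theorem \ref{thm:lower} requires $cQ^{2/7}$ queries even if all of them are Hessian queries, so Theorem \ref{thm:main}(i) is optimal up to the factor $\omega(Q)$. For fixed $q>2$, it shows that a method with $Q^{2/7+o(1)}$ queries must use $Q^{2/7-o(1)}$ Hessians. The Frobenius norm is thus the weakest Schatten norm under which few Hessians give the optimal second-order exponent. We finish with the extension of \eqref{eq:lazy} to all $q$.

\begin{corollary}
Suppose that a gradient query costs $1$ and a Hessian query costs $m\geq1$. Under Assumptions \ref{assum:convex} and \ref{assum:lip}, the least cost $T$ which guarantees accuracy $\epsilon$ deterministically in every dimension satisfies
\[
c\left(m+m^{(1-2/q)/7}Q^{2/7}\right)\leq T\leq\omega(Q)\left(m+m^{(1-2/q)/7}Q^{2/7}\right).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper} with $n=\max\{1,\lfloor(Qm^{-3-1/q})^{2/7}\rfloor\}$. For the lower bound, our class contains convex quadratics of arbitrarily large curvature, for which no dimension-free number of gradient queries suffices \citep{nemirovski1983}. So $T\geq m$. Theorem \ref{thm:lower} with $k=\lfloor T\rfloor$ and $n=\lfloor T/m\rfloor$ then gives $T^{7/2}\geq cQm^{1/2-1/q}$.
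\end{proof}

\end{document}
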